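\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tran}{{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\eps}{\varepsilon}

\title{A few trusted equations make adversarial corruptions\\ no worse than erasures}
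\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear systems in $n$ unknowns in which an adversary has replaced any fixed fraction of the equations, say $99\%$, and a small block of random trusted equations is available. The untrusted matrix is deterministic. We assume only that its uncorrupted rows have bounded second moments and a large effective aspect ratio, a quantity defined by the angles between pairs of rows. If these rows leave $d$ directions unresolved, then $d$ trusted equations are needed even when the corrupted rows are known. We prove that $d+\eps n$ Gaussian trusted equations suffice to find the exact solution in polynomial time when they are not known. The method is stable under noise and needs only $O(n)$ untrusted equations. It applies to explicit matrices, such as unions of mutually unbiased bases. Its main component is a subspace constrained Newton step that uses the untrusted equations to estimate and cancel the sampling error of the trusted ones. We also show that, for stable recovery over this class of systems, the additional $\eps n$ equations can be reduced to $o(n)$ only if the effective aspect ratio tends to infinity.
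\end{abstract}

\section{Introduction}

An overdetermined system $\bb A\bb x=\bb b$ can lose most of its equations and still be easy to solve. If the same equations are corrupted instead of erased, the solver must also decide which ones to believe, and the problem becomes much harder. In some applications a few equations come from a reliable source. It is natural to ask how much of this difficulty they remove.

Lok and Rebrova~\cite{LR24} use $m_0<n$ trusted equations by keeping the iterates of the quantile Kaczmarz method~\cite{HNRS22} in their solution space. They prove convergence when the untrusted rows are Gaussian-like and a sufficiently small fraction of the right-hand side is corrupted. In their analysis the trusted block lowers the dimension from $n$ to $n-m_0$, while the admissible fraction of corruptions does not depend on $m_0$. Their motivation and experiments point to two further goals: systems in which corruption is widespread, and matrices that are structured rather than random.

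In this paper, we reach both goals when the trusted rows are random and unknown to the adversary. We show that \emph{on a broad class of deterministic matrices, correcting adversarial corruptions in polynomial time takes only $\eps n$ more trusted equations than correcting erasures of the same rows}. The corrupted fraction can be any constant below one, and the adversary may change the rows as well as the right-hand side.

\subsection{Setup and notation}

The unknown is $\bb x^*\in\R^n$. We observe $m$ \emph{untrusted} equations $\bb a_j^\tran\bb x=\widetilde b_j$, scaled so that $\norm{\bb a_j}^2=n$. Their errors are
\[
\xi_j\coloneqq\widetilde b_j-\bb a_j^\tran\bb x^*,\qquad j\in[m].
\]
These equations and $\bb x^*$ are deterministic. We also observe $m_0$ \emph{trusted} equations $\bb g_\ell^\tran\bb x=c_\ell$, where $c_\ell=\bb g_\ell^\tran\bb x^*$. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\cdot}_F$ for the Frobenius norm of a matrix or tensor, and $\ii=\sqrt{-1}$.

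For a nonempty set $\cG\subseteq[m]$, define
\begin{equation}\label{eq:defs}
\Sig_\cG\coloneqq\frac1{|\cG|}\sum_{j\in\cG}\bb a_j\bb a_j^\tran,
\qquad
\rho(\cG)\coloneqq\frac{|\cG|^2\,n^3}{\sum_{j,k\in\cG}\ip{\bb a_j}{\bb a_k}^4}.
\end{equation}
The eigenvalues of $\Sig_\cG$ have mean one. The \emph{deficiency} $d_\eps(\cG)$ is the number of eigenvalues below $\eps$.

We call $\rho(\cG)$ the \emph{effective aspect ratio}. (The same term is used for a different quantity in~\cite{LR24}.) The diagonal terms in~\eqref{eq:defs} alone would give the ordinary aspect ratio $|\cG|/n$, and repeating every row leaves $\rho(\cG)$ unchanged. If $|\ip{\bb a_j}{\bb a_k}|\le\mu n$ for all distinct $j,k\in\cG$, then $\operatorname{tr}\Sig_\cG^2\le n\norm{\Sig_\cG}$ gives
\begin{equation}\label{eq:coherence}
\frac1{\rho(\cG)}\le\frac n{|\cG|}+\mu^2\norm{\Sig_\cG}.
\end{equation}
Thus a tall matrix with bounded $\norm{\Sig_\cG}$ has a large effective aspect ratio once its coherence $\mu$ is a small constant. We always have $\rho(\cG)\le n$, by the Cauchy--Schwarz inequality and $\operatorname{tr}\Sig_\cG^2\ge n$.

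Our assumptions involve parameters $\eps\in(0,1/3]$, $\rho\ge1$, and a noise level $\sigma\ge0$.
\begin{enumerate}[label=\textbf{A\arabic*.},ref=A\arabic*,leftmargin=*]
\item\label{A1} The trusted rows are independent copies of a vector $\bb g$ with $\E\,\bb g\bb g^\tran=\bb I$ and $\E\ip{\bb g}{\bb v}^4\le\kappa\norm{\bb v}^4$ for all $\bb v$, where $\kappa\le1/\eps$.
\item\label{A2} There is an unknown \emph{good} set $\cG\subseteq[m]$ such that
\[
|\cG|\ge\eps m,\qquad \max_{j\in\cG}|\xi_j|\le\sigma,\qquad \norm{\Sig_\cG}\le1/\eps,\qquad \rho(\cG)\ge\rho.
\]
\end{enumerate}
Nothing is assumed about the equations outside $\cG$.

\subsection{Methods and main results}

We use the following parameters:
\begin{equation}\label{eq:params}
\begin{gathered}
\delta=\frac{\eps^2}{100},\qquad K=\frac4{\eps^3\delta^2},\qquad \lambda=\frac{\delta^2\eps^5}{16\sqrt K},\qquad \beta=\frac{\lambda^2}{8K},\\
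\gamma=\frac\lambda{32}\sqrt{\frac\beta K},\qquad L=\lceil1/\beta\rceil,\qquad N=\Big\lfloor\frac{\eps n}{12L}\Big\rfloor.
\end{gathered}
\end{equation}
Apart from the batch size $N$, each lies between two fixed powers of $\eps$.

We hold $6LN\le\eps n/2$ trusted equations in reserve. As in~\cite{LR24}, the others are imposed as constraints. Their solution space is $\cH=\bb x^*+\cV$, and $\bb P$ denotes the orthogonal projector onto the linear subspace $\cV$. We also give the untrusted equations weights $w_j$ that satisfy the convex constraints
\begin{equation}\label{eq:weights}
0\le w_j\le\frac1m,\qquad
\sum_jw_j\bb a_j\bb a_j^\tran\preceq K\bb I,\qquad
\sum_{j,k}w_jw_k\ip{\bb a_j}{\bb a_k}^4\le\frac{K^2n^3}\rho .
\end{equation}
We write $w(T)=\sum_{j\in T}w_j$, which is at most one.

\subsubsection{The deconvolved Newton step}

Let $\bb x\in\cH$ have error $\bb e=\bb x^*-\bb x$. A batch of about $N$ reserved equations gives an unbiased estimate $\bb h$ of $\bb e$. Its sampling error $\bb h-\bb e$ can be of order $\sqrt{n/N}\,\norm{\bb e}$, which is much larger than $\bb e$.

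We use the untrusted equations to measure this sampling error. Consider a monotone score function that has slope about one near zero and saturates at height $O(1/\omega)$. At $\bb x^*$, the score of every equation is $O(1/\omega)$, however it was corrupted. The derivative of the weighted score vector at $\bb x^*$ is a matrix $\bb M$ that is positive definite on $\cV$. The good equations make it so, and the others can only add to it.

The point $\bb x+\bb h$ is too far from $\bb x^*$ for a Taylor expansion to apply. We therefore replace the score by a deconvolved version, whose mean and linear response are those of the original score at $\bb x^*$. For one equation the nonlinear remainder is very large. When the effective aspect ratio is large, these remainders cancel across equations. What is left is $\bb M(\bb h-\bb e)$ up to a small error, and a linear solve recovers $\bb h-\bb e$.

Algorithm~\ref{alg:step} gives the details. There, $\nu_\omega$ is the probability measure on $[-\omega,\omega]$ with density $(1-|\theta|/\omega)/\omega$.

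\begin{algorithm}[!htb]
\caption{Deconvolved Newton step}\label{alg:step}
\begin{algorithmic}[1]
\Procedure{Step}{$\bb x,\omega$}
\State take a $\mathrm{Poisson}(N)$ number of unused equations $(\bb g_\ell,c_\ell)$ from the reserve
\State $\bb z_\ell=(c_\ell-\bb g_\ell^\tran\bb x)\,\bb P\bb g_\ell/N$ and $\bb h=\sum_\ell\bb z_\ell$
\State $Z_j(\theta)=e^{-\ii\theta(\widetilde b_j-\bb a_j^\tran\bb x)}\prod_\ell(1+\ii\theta\,\bb a_j^\tran\bb z_\ell)$ for $j\in[m]$
\State form $Z_j'(\theta)$ in the same way from a second, independent batch
\State $\psi_j=\int\frac{Z_j(\theta)-1}{\ii\theta}\,d\nu_\omega(\theta)$ and $\varphi_j=\int Z_j'(\theta)\,d\nu_\omega(\theta)$ \Comment{Scores and slopes}
\State $\bb u=\sum_jw_j\psi_j\bb P\bb a_j$ and $\widehat{\bb M}=\sum_jw_j\varphi_j\bb P\bb a_j\bb a_j^\tran\bb P$
\State $\widetilde{\bb M}=$ the operator $\widehat{\bb M}$ on $\cV$, with eigenvalues below $\lambda^2$ raised to $\lambda^2$
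\State \textbf{return} $\bb x+\bb h-\widetilde{\bb M}^{-1}\bb u$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\subsubsection{The SCD method}

Each Newton step shrinks the error by a constant factor and consumes trusted equations, so repeating it would not give the exact solution. We follow each step by discarding equations with large residuals and solving an $\ell_1$ regression problem over $\cH$. This passes at once through every range of scales that contains few corruptions. Only boundedly many ranges can contain many, so boundedly many Newton steps suffice. We call the result the \emph{subspace constrained deconvolution (SCD) method}. It is stated in Algorithm~\ref{alg:scd}, which reports failure if the reserve runs out.

\begin{algorithm}[!htb]
\caption{Subspace Constrained Deconvolution (SCD)}\label{alg:scd}
\begin{algorithmic}[1]
\Procedure{SCD}{untrusted equations, trusted equations, $\eps$, $\rho$}
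\State maximize $\sum_jw_j$ subject to~\eqref{eq:weights}, to additive accuracy $1/(\eps K)$
\State \textbf{initialize} $\bb x^0$ as the point of $\cH$ with least norm
\For{$t=0,\dots,L$}
\State $r_t=\big(\frac2N\sum_\ell(c_\ell-\bb g_\ell^\tran\bb x^t)^2\big)^{1/2}$, using $N$ unused reserved equations
\State \textbf{if} $r_t=0$ or $t=L$ \textbf{then} exit the loop
\State $\omega_t=6\sqrt K/(\lambda^2\gamma r_t)$ and $\tau_t=\lambda r_t/16$
\State $\bb y^t=\textsc{Step}(\bb x^t,\omega_t)$
\State $J=\{j:|\widetilde b_j-\bb a_j^\tran\bb y^t|\le\tau_t\}$ \Comment{Screening}
\State $\bb x^{t+1}\in\arg\min_{\bb x\in\cH}\sum_{j\in J}w_j|\widetilde b_j-\bb a_j^\tran\bb x|$
\EndFor
\State \textbf{return} the iterate $\widehat{\bb x}=\bb x^t$ with the smallest $r_t$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Our main result is proved in Section~\ref{sec:mainproof}.

\begin{theorem}\label{thm:main}
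There is an absolute constant $C$ such that the following holds. Suppose that Assumptions~\ref{A1} and~\ref{A2} hold with $\rho\ge\exp(\eps^{-C})$, and that either
\begin{enumerate}[(i)]
\item the trusted rows are standard Gaussian and $m_0\ge d_\eps(\cG)+\eps n$; or
\item $m_0\ge512\,\kappa^2d_\eps(\cG)+\eps n$.
\end{enumerate}
Then, with probability at least $1-\rho^{-1/4}$ over the trusted rows and the batch sizes, the output of Algorithm~\ref{alg:scd} satisfies
\[
\norm{\widehat{\bb x}-\bb x^*}\le\eps^{-C}\sigma .
\]
In particular, $\widehat{\bb x}=\bb x^*$ if the good equations are noiseless.
\end{theorem}

The algorithm does not need to know $\cG$, $d_\eps(\cG)$, or $\sigma$. If the nonzero eigenvalues of $\Sig_\cG$ are at least $\eps$, then $d_\eps(\cG)$ is the dimension of the null space of the good rows. A solver that is told $\cG$ needs that many trusted equations, so the count in~(i) is optimal for each such instance up to $\eps n$. If the good rows are well conditioned, then $\eps n$ trusted equations suffice under~\ref{A1} alone.

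\begin{remark}[Complexity]
The method solves one semidefinite program and at most $L=\eps^{-O(1)}$ linear programs. The rest is dense linear algebra and the evaluation of $\psi_j$ and $\varphi_j$. These are explicit integrals of a polynomial times an exponential, together with a sine integral. The running time is therefore polynomial, with an exponent that does not depend on $\eps$. We state the analysis in exact arithmetic. The constants are very large, and we make no claim of practical efficiency.
\end{remark}

\textbf{Explicit matrices.}
For some matrices, every large set of rows satisfies the hypotheses and has small deficiency. Recall that orthonormal bases of $\R^n$ are \emph{mutually unbiased} if vectors from different bases have inner product $\pm n^{-1/2}$. There are explicit families of $n/2+1$ such bases when $n$ is a power of four~\cite{CCKS97}.

\begin{corollary}\label{cor:mub}
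For all $\alpha,\vartheta\in(0,1)$ there is an integer $R$ with the following property. Let $n\ge R$, and take a consistent system whose $Rn$ rows form $R$ mutually unbiased bases. Replace at most a $1-\alpha$ fraction of its equations arbitrarily. Then $\lceil\vartheta n\rceil$ independent Gaussian trusted equations suffice to recover the solution exactly, in polynomial time and with probability at least $0.99$.
\end{corollary}

\textbf{The role of the effective aspect ratio.}
As $\rho\to\infty$, Theorem~\ref{thm:main} allows $\eps\to0$. The next result shows that for bounded $\rho$, stable recovery needs linearly many additional equations, whatever the running time.

\begin{theorem}\label{thm:lower}
Let $\rho,\Lambda\ge1$, let $\sigma=1/(4\Lambda)$, and let $n$ be a sufficiently large multiple of $\lceil3\rho\rceil$. There are an untrusted system and a distribution of $\bb x^*$ for which~\ref{A2} always holds with $|\cG|=m/2$ and $\Sig_\cG=\bb I$, and for which the following is true. If the trusted rows are independent of $\bb x^*$, then any estimator that achieves $\norm{\widehat{\bb x}-\bb x^*}\le\Lambda\sigma$ with probability at least $1/2$ requires
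\[
m_0\ge\frac{c\,n}{\rho\log(2\Lambda)},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:step} analyzes the Newton step, and Section~\ref{sec:scd} proves Theorem~\ref{thm:main}. Section~\ref{sec:examples} gives examples and proves Corollary~\ref{cor:mub} and Theorem~\ref{thm:lower}. Section~\ref{sec:conclusion} lists open questions.

\section{Related works}\label{sec:related}

\paragraph{Corrupted linear systems}
Decoding by $\ell_1$ regression corrects a constant fraction of adversarial errors for Gaussian matrices~\cite{CT05}, up to a threshold of about $0.239$~\cite{DMT07}. Quantile Kaczmarz methods were introduced in~\cite{HNRS22}, and recent developments include~\cite{SHR26,BCC26}. Their guarantees concern a corrupted minority. Steinerberger's deterministic criterion~\cite{Ste23} involves the singular values of all large row submatrices. Guarantees that use only pairwise angles, such as~\cite{DE03,SKPB12}, reach a number of corruptions of the order of the square root of the dimension. The closest work to ours in this literature is~\cite{LR24}, from which we take the trusted block and the subspace constraint. Our screening step follows the residual-based idea of~\cite{HNRS22}.

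\paragraph{A corrupted majority}
Combining a small trusted sample with a mostly corrupted one is the semi-verified model of Charikar, Steinhardt, and Valiant~\cite{CSV17}; see also~\cite{MV18}. The standard approach computes a short list from the untrusted data and uses the trusted data to select from it. For regression, such lists are found in~\cite{KKK19,RY20,IK22}. These algorithms assume random good rows with certifiable anti-concentration, and they use $n^{\mathrm{poly}(1/\alpha)}$ equations when a fraction $\alpha$ is good. For noisy Gaussian regression, statistical query lower bounds indicate that this growth is unavoidable without trusted data~\cite{DKPPS21}.

We use many more trusted equations than selection from a list requires. In return, the matrix can be deterministic, $O(n)$ equations suffice, and no short list needs to exist. We know of no earlier polynomial-time guarantee for a corrupted majority under conditions like~\ref{A2}. Weak side information is known to help computation in other models, including tensor PCA~\cite{RM14} and mixture models~\cite{RNSS16}.

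\paragraph{Techniques}
Deconvolving a score function is the idea behind corrected scores and deconvolution kernels in measurement error models~\cite{Ste89,SC90}. There the noise is in the covariates, whereas here it is in the current estimate. The product $Z_j$ is the Poisson estimator of an exponential (see~\cite{BPRF06}), and the update has the form of a one-step estimator~\cite{Bic75}. Reweighting under moment constraints is standard in robust statistics~\cite{DKK16,CSV17}. Lemma~\ref{lem:section} is a statement about random sections in the spirit of Kashin's theorem. We derive it from the inequalities of Gordon~\cite{Gor88} and Mendelson~\cite{Men15}.

\section{Analysis of the deconvolved Newton step}\label{sec:step}

In this section the weights and the subspace $\cV$ are fixed. We assume that
\begin{equation}\label{eq:spread}
\sum_{j\in\cG}w_j|\bb a_j^\tran\bb v|\ge2\lambda\norm{\bb v}\qquad\text{for all }\bb v\in\cV,
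\end{equation}
which will be verified in Section~\ref{sec:section}.

\begin{theorem}\label{thm:step}
Assume~\ref{A1}, \eqref{eq:weights}, and~\eqref{eq:spread}. Let $\bb x\in\cH$ satisfy $\norm{\bb x-\bb x^*}\le r$, and let $\omega>0$ satisfy $|\xi_j|\le1/\omega$ for all $j\in\cG$. Put $\Gamma=\kappa\omega^2r^2n/N$. Then, with probability at least $1-2K^{3/2}\Gamma^2e^\Gamma/\sqrt\rho$, the output $\bb y$ of Algorithm~\ref{alg:step} satisfies
\[
\bb y\in\cH\qquad\text{and}\qquad\norm{\bb y-\bb x^*}\le\frac{6\sqrt K}{\lambda^2\omega}.
\]
\end{theorem}

\subsection{Moment computations}

Let $\bb e=\bb x^*-\bb x\in\cV$, so that $\bb z_\ell=\ip{\bb g_\ell}{\bb e}\bb P\bb g_\ell/N$. The compound Poisson sum $\bb h$ has mean $\bb e$ and covariance $\bb C\coloneqq N\,\E\,\bb z_1\bb z_1^\tran$. By~\ref{A1} and the Cauchy--Schwarz inequality, $\norm{\bb C}\le\kappa r^2/N$. Setting $q_{jk}\coloneqq\bb a_j^\tran\bb C\bb a_k$, we obtain
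\begin{equation}\label{eq:Gamma}
\omega^2|q_{jk}|\le\omega^2n\norm{\bb C}\le\Gamma .
\end{equation}
Since $\widetilde b_j-\bb a_j^\tran\bb x=\xi_j+\bb a_j^\tran\bb e$, we can write $Z_j(\theta)=e^{-\ii\theta\xi_j}W_j(\theta)$, where
\[
W_j(\theta)\coloneqq e^{-\ii\theta\bb a_j^\tran\bb e}\prod_\ell(1+\ii\theta\,\bb a_j^\tran\bb z_\ell).
\]
The corruption therefore enters only through a deterministic factor of modulus one. Define the nonlinear remainder
\[
R_j(\theta)\coloneqq W_j(\theta)-1-\ii\theta\,\bb a_j^\tran(\bb h-\bb e).
\]

\begin{lemma}\label{lem:poisson}
For all $j,k$ and real $\theta,\theta'$, we have $\E W_j(\theta)=1$ and
\[
\E\,W_j(\theta)\overline{W_k(\theta')}=e^{\theta\theta'q_{jk}},\qquad
\E\,R_j(\theta)\overline{R_k(\theta')}=e^{\theta\theta'q_{jk}}-1-\theta\theta'q_{jk}.
\]
\end{lemma}

\begin{proof}
Take a $\mathrm{Poisson}(N)$ number of independent copies $(X_\ell,Y_\ell)$ of a complex pair $(X,Y)$, with $X$, $Y$, and $XY$ integrable. Conditioning on their number gives
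\[
\E\prod_\ell(1+Y_\ell)=e^{N\E Y},\qquad
\E\Big[\sum_\ell X_\ell\prod_{\ell'}(1+Y_{\ell'})\Big]=N\,\E[X(1+Y)]\,e^{N\E Y}.
\]
The first identity with $Y=\ii\theta\bb a_j^\tran\bb z_1$ shows that $\E W_j(\theta)=1$. With
\[
1+Y=(1+\ii\theta\bb a_j^\tran\bb z_1)(1-\ii\theta'\bb a_k^\tran\bb z_1),
\]
it gives the formula for $\E\,W_j(\theta)\overline{W_k(\theta')}$.

The second identity, with $X=\bb a_k^\tran\bb z_1$ and $Y=\ii\theta\bb a_j^\tran\bb z_1$, gives $\E[W_j(\theta)\,\bb a_k^\tran(\bb h-\bb e)]=\ii\theta q_{jk}$. Put $D_j(\theta)=\ii\theta\bb a_j^\tran(\bb h-\bb e)$, which has mean zero. Then
\[
\E\,W_j(\theta)\overline{D_k(\theta')}=\E\,D_j(\theta)\overline{W_k(\theta')}=\E\,D_j(\theta)\overline{D_k(\theta')}=\theta\theta'q_{jk}.
\]
Expanding $R_j=W_j-1-D_j$ finishes the proof.
\end{proof}

The effective aspect ratio enters through the next lemma.

\begin{lemma}\label{lem:cubic}
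Let $p_{jk}=\bb a_j^\tran\bb P\bb a_k$ and $\chi=K^{3/2}/\sqrt\rho$. Then
\[
\sum_{j,k}w_jw_k|p_{jk}|\,q_{jk}^2\le\chi n^2\norm{\bb C}^2,\qquad
\sum_{j,k}w_jw_k\,p_{jk}^2|q_{jk}|\le\chi n^2\norm{\bb C}.
\]
\end{lemma}

\begin{proof}
For a positive semidefinite matrix $\bb B$ and $s\in\{2,4\}$,
\[
\sum_{j,k}w_jw_k(\bb a_j^\tran\bb B\bb a_k)^s
=\Big\lVert\sum_jw_j(\bb B^{1/2}\bb a_j)^{\otimes s}\Big\rVert_F^2
\le\norm{\bb B}^s\Big\lVert\sum_jw_j\bb a_j^{\otimes s}\Big\rVert_F^2 .
\]
By~\eqref{eq:weights}, the last factor is at most $Kn$ for $s=2$ and at most $K^2n^3/\rho$ for $s=4$. Both claims follow from the Cauchy--Schwarz inequality and these bounds for $\bb B=\bb P$ and $\bb B=\bb C$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:step}}

We will use the following consequence of~\eqref{eq:weights} several times:
\begin{equation}\label{eq:cs}
\sum_{j\in T}w_j|\bb a_j^\tran\bb v|\le\sqrt{w(T)K}\,\norm{\bb v}\qquad\text{for all }T\subseteq[m],\ \bb v\in\R^n.
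\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
The numbers $\psi_j$ and $\varphi_j$ are real, because $\nu_\omega$ is symmetric and $Z_j(-\theta)=\overline{Z_j(\theta)}$. Also $\bb h,\bb u\in\cV$, so $\bb y\in\cH$.

\textbf{Step 1. Decomposing the score.}
Define
\[
\Phi(\xi)=\int e^{-\ii\theta\xi}\,d\nu_\omega=\Big(\frac{\sin(\omega\xi/2)}{\omega\xi/2}\Big)^2,\qquad
\Psi(\xi)=\int\frac{e^{-\ii\theta\xi}-1}{\ii\theta}\,d\nu_\omega=-\int_0^\xi\Phi(s)\,ds.
\]
We have $\Phi\ge0$ and $|\Psi|\le\pi/\omega$ everywhere, and $\Phi(\xi)\ge1/2$ for $|\xi|\le1/\omega$. By the definition of $R_j$,
\[
\psi_j=\Psi(\xi_j)+\Phi(\xi_j)\,\bb a_j^\tran(\bb h-\bb e)+f_j,\qquad
f_j\coloneqq\int e^{-\ii\theta\xi_j}\frac{R_j(\theta)}{\ii\theta}\,d\nu_\omega(\theta).
\]
Hence $\bb u=\bb u_0+\bb M(\bb h-\bb e)+\bb u_1$, where
\[
\bb u_0=\sum_jw_j\Psi(\xi_j)\bb P\bb a_j,\qquad
\bb M=\sum_jw_j\Phi(\xi_j)\bb P\bb a_j\bb a_j^\tran\bb P,\qquad
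\bb u_1=\sum_jw_jf_j\bb P\bb a_j .
\]
Substituting into the update gives
\begin{equation}\label{eq:error}
\bb y-\bb x^*=\widetilde{\bb M}^{-1}\big[(\widetilde{\bb M}-\bb M)(\bb h-\bb e)-\bb u_0-\bb u_1\big].
\end{equation}

\textbf{Step 2. The deterministic terms.}
By~\eqref{eq:cs}, $\norm{\bb u_0}\le\pi\sqrt K/\omega$. For $\bb v\in\cV$, the bounds on $\Phi$ and~\eqref{eq:spread} give
\begin{equation}\label{eq:Mlower}
\bb v^\tran\bb M\bb v\ge\frac12\sum_{j\in\cG}w_j(\bb a_j^\tran\bb v)^2\ge\frac12\Big(\sum_{j\in\cG}w_j|\bb a_j^\tran\bb v|\Big)^2\ge\lambda^2\norm{\bb v}^2 .
\end{equation}

\textbf{Step 3. The nonlinear remainder.}
Since $|e^s-1-s|\le s^2e^{|s|}$, Lemma~\ref{lem:poisson} and~\eqref{eq:Gamma} show that $|\E f_jf_k|\le\omega^2e^\Gamma q_{jk}^2$. By Lemma~\ref{lem:cubic},
\begin{equation}\label{eq:u1}
\E\norm{\bb u_1}^2=\sum_{j,k}w_jw_k\,p_{jk}\,\E f_jf_k\le\omega^2e^\Gamma\chi n^2\norm{\bb C}^2\le\frac{\chi\Gamma^2e^\Gamma}{\omega^2}.
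\end{equation}

\textbf{Step 4. The estimated matrix.}
Lemma~\ref{lem:poisson} gives $\E\varphi_j=\Phi(\xi_j)$. Since $|e^s-1|\le|s|e^{|s|}$, it also gives $|\mathrm{Cov}(\varphi_j,\varphi_k)|\le\omega^2e^\Gamma|q_{jk}|$. By Lemma~\ref{lem:cubic},
\[
\E\norm{\widehat{\bb M}-\bb M}_F^2=\sum_{j,k}w_jw_k\,p_{jk}^2\,\mathrm{Cov}(\varphi_j,\varphi_k)\le\omega^2e^\Gamma\chi n^2\norm{\bb C}.
\]
The operator $\widetilde{\bb M}$ is the Frobenius projection of $\widehat{\bb M}$ onto the convex set of symmetric operators on $\cV$ with all eigenvalues at least $\lambda^2$. This set contains $\bb M$ by~\eqref{eq:Mlower}, so $\norm{\widetilde{\bb M}-\bb M}_F\le\norm{\widehat{\bb M}-\bb M}_F$. Moreover, $\widetilde{\bb M}$ comes from the second batch and is independent of $\bb h$. Therefore
\begin{equation}\label{eq:Merr}
\E\norm{(\widetilde{\bb M}-\bb M)(\bb h-\bb e)}^2\le\norm{\bb C}\;\E\norm{\widetilde{\bb M}-\bb M}_F^2\le\frac{\chi\Gamma^2e^\Gamma}{\omega^2}.
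\end{equation}

\textbf{Step 5. Conclusion.}
By Markov's inequality, the vectors in~\eqref{eq:u1} and~\eqref{eq:Merr} both have norm at most $1/\omega$ with probability at least $1-2\chi\Gamma^2e^\Gamma$. On this event, \eqref{eq:error} gives
\[
\norm{\bb y-\bb x^*}\le\frac{\pi\sqrt K+2}{\lambda^2\omega}\le\frac{6\sqrt K}{\lambda^2\omega}.\qedhere
\]
\end{proof}

\section{Analysis of the SCD method}\label{sec:scd}

Throughout this section we assume the hypotheses of Theorem~\ref{thm:main} and write $d=d_\eps(\cG)$. Recall that $n\ge\rho(\cG)\ge\exp(\eps^{-C})$. Taking $C$ large, we may assume that $\eps n\ge4$ and $N\ge\eps n/(24L)$.

\subsection{The weights retain the good equations}

\begin{lemma}\label{lem:weights}
For the weights computed in Algorithm~\ref{alg:scd}, the matrix $\bb S\coloneqq\sum_{j\in\cG}w_j\bb a_j\bb a_j^\tran$ has at most $d+\delta^2n$ eigenvalues below $\eps^2/2$.
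\end{lemma}

\begin{proof}
Put $\eta=1/(\eps K)$. Define $w_j'=1/m$ for $j\in\cG$ and $w_j'=(1-\eta)w_j$ otherwise. Then $w'\le(1-\eta)w+\bb 1_\cG/m$ entrywise.

The maps $w\mapsto\norm{\sum_jw_j\bb a_j\bb a_j^\tran}$ and $w\mapsto\norm{\sum_jw_j\bb a_j^{\otimes4}}_F$ are seminorms, and both are monotone on nonnegative vectors. By~\ref{A2}, their values at $w'$ are at most
\[
(1-\eta)K+1/\eps=K\qquad\text{and}\qquad\big((1-\eta)K+1\big)\sqrt{n^3/\rho}\le K\sqrt{n^3/\rho}.
\]
Thus $w'$ satisfies~\eqref{eq:weights}, and so $\sum_jw_j'\le\sum_jw_j+\eta$. This implies $|\cG|/m-w(\cG)\le2\eta$.

It follows that $\bb D\coloneqq(|\cG|/m)\Sig_\cG-\bb S$ is positive semidefinite with trace at most $2\eta n$. It has at most $4\eta n/\eps^2=\delta^2n$ eigenvalues above $\eps^2/2$. The matrix $(|\cG|/m)\Sig_\cG$ has at most $d$ eigenvalues below $\eps^2$. Hence $\bb v^\tran\bb S\bb v\ge(\eps^2/2)\norm{\bb v}^2$ on a subspace of codimension at most $d+\delta^2n$.
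\end{proof}

\subsection{The effect of the subspace constraint}\label{sec:section}

Two kinds of directions violate~\eqref{eq:spread}: those that the good rows barely measure, and those that only a few good rows measure. We show that the constraint removes both. We use the following inequalities of Gordon and Mendelson, in the form given in~\cite[Propositions~3.3 and~5.1]{Tro15}.

\begin{theorem}\label{thm:escape}
Let $\cK$ be a nonempty set of unit vectors, and let $\bb G$ have $p$ rows $\bb g_\ell$ that are independent copies of $\bb g$. With independent uniform signs $\epsilon_\ell$, put
\[
\bb z=p^{-1/2}\sum_\ell\epsilon_\ell\bb g_\ell,\qquad
W=\E\sup_{\bb v\in\cK}\ip{\bb z}{\bb v},\qquad
Q=\inf_{\bb v\in\cK}\mathbb P\big(|\ip{\bb g}{\bb v}|\ge1/2\big).
\]
For $s>0$, each of the following holds with probability at least $1-e^{-s^2/2}$:
\begin{enumerate}[(i)]
\item $\inf_{\bb v\in\cK}\norm{\bb G\bb v}\ge\sqrt{p-1}-W-s$, if $\bb g$ is standard Gaussian;
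\item $\inf_{\bb v\in\cK}\norm{\bb G\bb v}\ge Q\sqrt p/4-2W-s/4$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:section}
Condition~\eqref{eq:spread} holds with probability at least $1-e^{-\delta^2n/2}$.
\end{lemma}

\begin{proof}
Let $\cK$ be the set of unit vectors with $\sum_{j\in\cG}w_j|\bb a_j^\tran\bb v|<2\lambda$. It does not depend on the trusted rows, and we may assume that it is nonempty. Let $\bb G$ consist of the $p\ge m_0-\eps n/2$ constraint rows. It suffices to show that $\inf_{\cK}\norm{\bb G\bb v}>0$.

We first bound $W$. Let $\boldsymbol\Pi$ project onto the eigenvectors of $\bb S$ with eigenvalues below $\eps^2/2$. Let $\bb S^-$ vanish on these eigenvectors and invert $\bb S$ on the others, so that $\norm{\bb S^-}\le2/\eps^2$. Then
\[
\ip{\bb z}{\bb v}=\ip{\boldsymbol\Pi\bb z}{\bb v}+\sum_{j\in\cG}w_j(\bb a_j^\tran\bb S^-\bb z)(\bb a_j^\tran\bb v).
\]
Write $|\bb v|_s=(\sum_{j\in\cG}w_j|\bb a_j^\tran\bb v|^s)^{1/s}$. By H\"older's inequality, the sum above is at most $|\bb S^-\bb z|_4\,|\bb v|_{4/3}$. For $\bb v\in\cK$,
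\[
|\bb v|_{4/3}\le(|\bb v|_1|\bb v|_2)^{1/2}\le(2\lambda\sqrt K)^{1/2}=\delta\eps^{5/2}/\sqrt8 .
\]
The vector $\bb z$ is isotropic, and $\E\ip{\bb z}{\bb y}^4\le\max\{\kappa,3\}\norm{\bb y}^4\le\norm{\bb y}^4/\eps$ for every $\bb y$. Hence $\E|\bb S^-\bb z|_4\le2\eps^{-9/4}\sqrt n$. By Lemma~\ref{lem:weights}, $\E\norm{\boldsymbol\Pi\bb z}\le\sqrt{d+\delta^2n}$. Together these give
\[
W\le\sqrt d+2\delta\sqrt n .
\]

Now apply Theorem~\ref{thm:escape} with $s=\delta\sqrt n$. In case~(i) of Theorem~\ref{thm:main}, using $d\le n$,
\[
\sqrt{p-1}\ge\sqrt{d+\eps n/4}\ge\sqrt d+\eps\sqrt n/9>W+s.
\]
In case~(ii), the Paley--Zygmund inequality gives $Q\ge1/(2\kappa)$. We also have $\sqrt p\ge16\kappa\sqrt d+\sqrt{\eps n}/2$. Therefore
\[
Q\sqrt p/4\ge2\sqrt d+\eps^{3/2}\sqrt n/16>2W+s/4 .
\]
In both cases the infimum is positive.
\end{proof}

\subsection{Screening and regression}

The next lemma is deterministic. Its conclusion depends on $s$ and not on the threshold $\tau$, and $s$ may be arbitrarily small compared with $\tau$.

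\begin{lemma}\label{lem:screen}
Assume~\eqref{eq:spread}. Let $\bb y\in\cH$, $\tau>0$, and $s\ge\sigma$ satisfy
\[
\sigma\le\frac\tau2,\qquad
\norm{\bb y-\bb x^*}\le\frac\tau2\sqrt{\frac\beta K},\qquad
w\big(\{j:s<|\xi_j|\le2\tau\}\big)\le\beta .
\]
Let $J=\{j:|\widetilde b_j-\bb a_j^\tran\bb y|\le\tau\}$. Then every minimizer $\bb x$ of $\sum_{j\in J}w_j|\widetilde b_j-\bb a_j^\tran\bb x|$ over $\cH$ satisfies $\norm{\bb x-\bb x^*}\le2s/\lambda$.
\end{lemma}

\begin{proof}
Let $B=\{j:|\bb a_j^\tran(\bb y-\bb x^*)|>\tau/2\}$. By~\eqref{eq:weights} and Markov's inequality, $w(B)\le\beta$. Every $j\in J\setminus B$ has $|\xi_j|\le2\tau$, so the set $T=\{j\in J:|\xi_j|>s\}$ has $w(T)\le2\beta$. Also $\cG\setminus B\subseteq J\setminus T$.

Put $\bb v=\bb x-\bb x^*\in\cV$. Since $\bb x^*$ is feasible, $\sum_{j\in J}w_j(|\xi_j-\bb a_j^\tran\bb v|-|\xi_j|)\le0$. The term in parentheses is at least $|\bb a_j^\tran\bb v|-2s$ on $J\setminus T$, and at least $-|\bb a_j^\tran\bb v|$ on $T$. By~\eqref{eq:cs} and $\sqrt{2\beta K}=\lambda/2$,
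\[
\sum_{j\in\cG\setminus B}w_j|\bb a_j^\tran\bb v|\le2s+\sum_{j\in T}w_j|\bb a_j^\tran\bb v|\le2s+\frac\lambda2\norm{\bb v}.
\]
By~\eqref{eq:spread} and~\eqref{eq:cs}, the left side is at least $(2\lambda-\lambda/2)\norm{\bb v}$. Hence $\lambda\norm{\bb v}\le2s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

\begin{proof}
\textbf{Step 1. The good event.}
We analyze the algorithm with an unlimited reserve, so that each batch is independent of everything before it. Consider the following events.
\begin{enumerate}[(a)]
\item At most $6LN$ reserved equations are used.
\item Condition~\eqref{eq:spread} holds.
\item Every computed $r_t$ satisfies $\norm{\bb x^t-\bb x^*}\le r_t\le2\norm{\bb x^t-\bb x^*}$.
\item Every Newton step with $\sigma\le1/\omega_t$ satisfies $\norm{\bb y^t-\bb x^*}\le\gamma r_t$.
\end{enumerate}
The estimates $r_t$ use at most $2LN$ equations, and the Newton steps use at most a $\mathrm{Poisson}(2LN)$ number. By Chebyshev's inequality, (a) fails with probability at most $1/(2LN)$. On~(a), the unlimited reserve changes nothing. Lemma~\ref{lem:section} controls~(b).

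Given the past, $r_t^2/2$ has mean $\norm{\bb x^t-\bb x^*}^2$ and variance at most $\kappa\norm{\bb x^t-\bb x^*}^4/N$. Thus (c) fails with probability at most $4\kappa(L+1)/N$.

For~(d), apply Theorem~\ref{thm:step} conditionally on the past at each step where~(b) holds and $r_t$ satisfies~(c). The value of $\Gamma$ is the same at every step:
\[
\Gamma=\frac{36K\kappa n}{\lambda^4\gamma^2N}\le\eps^{-O(1)}.
\]
The probability that one of (a)--(d) fails is therefore at most
\[
\frac1{2LN}+e^{-\delta^2n/2}+\frac{4\kappa(L+1)}N+\frac{2LK^{3/2}\Gamma^2e^\Gamma}{\sqrt\rho}\le\frac{\exp(\eps^{-C'})}{\sqrt\rho},
\]
where $C'$ is an absolute constant and we used $n\ge\rho$. This is at most $\rho^{-1/4}$ if $C$ is large enough. Assume (a)--(d) from now on.

By~(c), the output has error at most $\min_tr_t$. If some $r_t$ is zero, we are done. If $\sigma>1/\omega_t$ for some $t$, then $r_t<6\sqrt K\sigma/(\lambda^2\gamma)\le\eps^{-C}\sigma$, and we are also done. We may therefore assume that all $L$ Newton steps are executed with $\sigma\le1/\omega_t$.

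\textbf{Step 2. The scales of the corruptions.}
Put $s_0=\infty$ and
\[
s_{t+1}=\min\big\{s\ge\sigma:\ w(\{j:s<|\xi_j|<s_t\})\le\beta\big\}.
\]
The minimum exists by right continuity, and the sequence is nonincreasing. If $s_{t+1}>\sigma$, then $\{j:s_{t+1}\le|\xi_j|<s_t\}$ has weight greater than $\beta$. These sets are disjoint and the total weight is at most one. Since $L\beta\ge1$, it follows that $s_L=\sigma$.

\textbf{Step 3. Induction.}
We claim that $\norm{\bb x^t-\bb x^*}\le2s_t/\lambda$ for all $t\le L$. This is trivial for $t=0$. If it holds for some $t<L$, then~(c) gives
\[
2\tau_t=\frac{\lambda r_t}8\le\frac\lambda4\norm{\bb x^t-\bb x^*}\le\frac{s_t}2 .
\]
Since $\tau_t$ is positive and finite, $2\tau_t<s_t$. Hence $w(\{j:s_{t+1}<|\xi_j|\le2\tau_t\})\le\beta$. By~(d) and~\eqref{eq:params},
\[
\norm{\bb y^t-\bb x^*}\le\gamma r_t=\frac{\tau_t}2\sqrt{\frac\beta K}
\qquad\text{and}\qquad
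\sigma\le\frac1{\omega_t}\le\gamma r_t\le\frac{\tau_t}2 .
\]
Lemma~\ref{lem:screen} with $s=s_{t+1}$ now proves the claim for $t+1$. In particular, $r_L\le4\sigma/\lambda\le\eps^{-C}\sigma$.
\end{proof}

\section{Examples and limitations}\label{sec:examples}

\subsection{Matrices covered by Theorem~\ref{thm:main}}

If only the right-hand side is corrupted, the geometric conditions in~\ref{A2} can be checked in advance. Indeed, every $\cG$ with $|\cG|\ge\alpha m$ satisfies $\norm{\Sig_\cG}\le\norm{\Sig_{[m]}}/\alpha$ and $\rho(\cG)\ge\alpha^2\rho([m])$.

\begin{proof}[Proof of Corollary~\ref{cor:mub}]
Let $\cG$ be the set of unchanged equations, so that $|\cG|\ge\alpha Rn$. Put $\eps=\min\{\alpha,\vartheta/2,1/3\}$. The original rows form a tight frame, so $\norm{\Sig_\cG}\le1/\alpha$. After scaling, distinct good rows satisfy $\ip{\bb a_j}{\bb a_k}^2\le n$. Consequently,
\[
\frac1{\rho(\cG)}\le\frac n{|\cG|}+\frac1n\le\frac2{\alpha R},\qquad
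\norm{\Sig_\cG-\bb I}_F^2=\operatorname{tr}\Sig_\cG^2-n\le\frac{n^2}{|\cG|}\le\frac n{\alpha R}.
\]
The second bound gives $d_\eps(\cG)\le4n/(\alpha R)$, which is at most $\vartheta n/2$ for large $R$. Apply Theorem~\ref{thm:main}(i) with $\sigma=0$ and $\rho=\alpha R/2$, taking $R$ sufficiently large.
\end{proof}

\begin{example}[Sparse systems]
Suppose that each good row has $s$ nonzero entries, all of equal magnitude, that two good rows share at most one unknown, and that $\norm{\Sig_\cG}\le1/\eps$. Then~\eqref{eq:coherence} holds with $\mu=1/s$. The condition on $\rho(\cG)$ is therefore met when $s$ and $|\cG|/n$ are large constants.

The $i$th diagonal entry of $\Sig_\cG$ is the number of good equations containing $x_i$, divided by the average of this number over $i$. The off-diagonal part has squared Frobenius norm at most $n^2/|\cG|$, so it has at most $n^2/(\eps^2|\cG|)$ eigenvalues below $-\eps$. Hence
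\[
d_\eps(\cG)\le\#\{i:(\Sig_\cG)_{ii}<2\eps\}+\frac{n^2}{\eps^2|\cG|}.
\]
Up to a small multiple of $n$, it suffices to have one Gaussian trusted equation for each unknown that has few good equations left.
\end{example}

\begin{example}[Gaussian systems]
Fix $\alpha\in(0,1)$, and let the original matrix be standard Gaussian with $m=Rn$ rows, where $R$ is a large constant. With high probability as $n\to\infty$, the normalized rows have coherence $o(1)$, and every set $\cG$ of at least $\alpha m$ rows has $\norm{\Sig_\cG}=O(1/\alpha)$. By~\cite[Lemma~4.3]{LR24}, the smallest eigenvalue of every such $\Sig_\cG$ is bounded below in terms of $\alpha$. Thus, for any fixed $\vartheta>0$, we can take $R=R(\alpha,\vartheta)$ so that $\vartheta n$ trusted equations correct a $1-\alpha$ fraction of corruptions. The adversary may inspect $\bb x^*$ and all the untrusted rows.
\end{example}

\subsection{Proof of Theorem~\ref{thm:lower}}

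\begin{proof}
Put $k=\lceil3\rho\rceil$, and divide the unknowns into $q=n/k$ blocks of size $k$. For each block, take all $2^k$ rows supported on it with entries $\pm\sqrt q$. List each row twice, with right-hand sides $1$ and $-1$.

Let $\bb s$ be uniform on $\{-1,1\}^q$, and let $\boldsymbol\zeta$ be independent and uniform on $[-\sigma,\sigma]^q$. Set the first coordinate of block $i$ of $\bb x^*$ to $(s_i+\zeta_i)/\sqrt q$, and set the other coordinates to zero. Exactly one copy of each row has error at most $\sigma$. These copies form a set $\cG$ with $\Sig_\cG=\bb I$ and $\rho(\cG)=k^3/(3k^2-2k)\ge\rho$.

If $\norm{\widehat{\bb x}-\bb x^*}\le\Lambda\sigma=1/4$, then the signs of $\widehat{\bb x}$ recover all but at most $q/9$ entries of $\bb s$. A Hamming ball of this radius contains at most $e^{0.35q}$ points. By Fano's inequality, the mutual information $I$ between $\bb s$ and the data satisfies
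\[
I\ge\tfrac12(\log2-0.35)q-\log2\ge q/8
\]
for large $q$, where logarithms are natural.

The untrusted system does not depend on $\bb x^*$. Given the trusted rows, the trusted values are equivalent to $\bb U(\bb s+\boldsymbol\zeta)$, where $\bb U$ has $p\le\min\{m_0,q\}$ orthonormal rows. If $p=0$, they carry no information. Otherwise, this vector has covariance at most $2\bb I$, so its differential entropy is at most $\frac p2\log(4\pi e)$.

By the Cauchy--Binet formula, some $p\times p$ submatrix of $\bb U$ has squared determinant at least $\binom qp^{-1}$. Conditioning on the coordinates of $\boldsymbol\zeta$ outside this submatrix shows that $\bb U\boldsymbol\zeta$ has differential entropy at least $p\log(2\sigma)-\frac12\log\binom qp$. The conditional mutual information is therefore at most
\[
p\log(12\Lambda)+\frac p2\log\frac{eq}p .
\]
This is less than $q/8$ if $m_0\le c'q/\log(2\Lambda)$ for a small absolute constant $c'$. Since $q\ge n/(4\rho)$, the result follows.
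\end{proof}

\begin{remark}[Hidden trusted rows]
Theorem~\ref{thm:main} cannot hold against an adversary who knows the trusted rows. If $m_0<n$, that adversary can choose $\bb v\ne\bb0$ in their null space and add a copy of each good row that is consistent with $\bb x^*+\bb v$. The two solutions are then indistinguishable.
\end{remark}

\section{Conclusion and future directions}\label{sec:conclusion}

We have shown that a small random trusted block does more than reduce the dimension of a corrupted system. When the good rows have bounded second moments and a large effective aspect ratio, it allows exact recovery in polynomial time from any fixed fraction of good equations. With Gaussian trusted rows, the number needed is within $\eps n$ of the deficiency of the good rows.

Several questions remain. The additional number of trusted equations is $n/(\log\rho)^{\Omega(1)}$ in Theorem~\ref{thm:main}, while the lower bound of Theorem~\ref{thm:lower} is about $n/\rho$. We do not know the correct rate for efficient algorithms on this class of matrices. The bound on $\norm{\Sig_\cG}$ excludes approximately low-rank systems, and it would be useful to remove it. Finally, a row-action version of the Newton step with moderate constants would be needed before these ideas could be used on large problems such as tomography.

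\begin{thebibliography}{DKPPS21}\small

\bibitem[BCC+26]{BCC26} E.~Battaglia, J.-F.~Cai, J.~Chen, A.~Ma, D.~Needell, and T.~Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.

\bibitem[BPRF06]{BPRF06} A.~Beskos, O.~Papaspiliopoulos, G.~O.~Roberts, and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.

\bibitem[Bic75]{Bic75} P.~J.~Bickel. One-step Huber estimates in the linear model. \emph{J. Amer. Statist. Assoc.} 70, 1975.

\bibitem[CCKS97]{CCKS97} A.~R.~Calderbank, P.~J.~Cameron, W.~M.~Kantor, and J.~J.~Seidel. $\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets. \emph{Proc. London Math. Soc.} 75, 1997.

\bibitem[CT05]{CT05} E.~J.~Cand\`es and T.~Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory} 51, 2005.

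\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. \emph{STOC}, 2017.

\bibitem[DKK+16]{DKK16} I.~Diakonikolas, G.~Kamath, D.~M.~Kane, J.~Li, A.~Moitra, and A.~Stewart. Robust estimators in high dimensions without the computational intractability. \emph{FOCS}, 2016.

\bibitem[DKPPS21]{DKPPS21} I.~Diakonikolas, D.~M.~Kane, A.~Pensia, T.~Pittas, and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.

\bibitem[DE03]{DE03} D.~L.~Donoho and M.~Elad. Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. \emph{Proc. Natl. Acad. Sci. USA} 100, 2003.

\bibitem[DMT07]{DMT07} C.~Dwork, F.~McSherry, and K.~Talwar. The price of privacy and the limits of LP decoding. \emph{STOC}, 2007.

\bibitem[Gor88]{Gor88} Y.~Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.

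\bibitem[HNRS22]{HNRS22} J.~Haddock, D.~Needell, E.~Rebrova, and W.~Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.

\bibitem[IK22]{IK22} M.~Ivkov and P.~K.~Kothari. List-decodable covariance estimation. \emph{STOC}, 2022.

\bibitem[KKK19]{KKK19} S.~Karmalkar, A.~R.~Klivans, and P.~K.~Kothari. List-decodable linear regression. \emph{NeurIPS}, 2019.

\bibitem[LR24]{LR24} J.~Lok and E.~Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.}, 2024. arXiv:2309.04889.

\bibitem[MV18]{MV18} M.~Meister and G.~Valiant. A data prism: semi-verified learning in the small-alpha regime. \emph{COLT}, 2018.

\bibitem[Men15]{Men15} S.~Mendelson. Learning without concentration. \emph{J. ACM} 62, 2015.

\bibitem[RY20]{RY20} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. \emph{SODA}, 2020.

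\bibitem[RNSS16]{RNSS16} A.~Ray, J.~Neeman, S.~Sanghavi, and S.~Shakkottai. The search problem in mixture models. arXiv:1610.00843, 2016.

\bibitem[RM14]{RM14} E.~Richard and A.~Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.

\bibitem[SHR26]{SHR26} S.~Shvaiko, L.~Huang, and E.~Rebrova. Quantile randomized Kaczmarz algorithm with whitelist trust mechanism. arXiv:2602.12483, 2026.

\bibitem[Ste89]{Ste89} L.~A.~Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 1989.

\bibitem[SC90]{SC90} L.~A.~Stefanski and R.~J.~Carroll. Deconvoluting kernel density estimators. \emph{Statistics} 21, 1990.

\bibitem[Ste23]{Ste23} S.~Steinerberger. Quantile-based random Kaczmarz for corrupted linear systems of equations. \emph{Inf. Inference} 12, 2023.

\bibitem[SKPB12]{SKPB12} C.~Studer, P.~Kuppinger, G.~Pope, and H.~B\"olcskei. Recovery of sparsely corrupted signals. \emph{IEEE Trans. Inform. Theory} 58, 2012.

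\bibitem[Tro15]{Tro15} J.~A.~Tropp. Convex recovery of a structured signal from independent random linear measurements. \emph{Sampling Theory, a Renaissance}, Birkh\"auser, 2015.

\end{thebibliography}
\end{document}
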